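# How Many Users Does Secure Aggregation Leave Without Differential Privacy?

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) with secure aggregation (SA), the server sees only the sum of the users' updates. Elkordy et al. bounded the mutual information (MI) between this sum and one update. They asked whether the other users' updates can also provide differential privacy (DP), at least with high probability. We answer this question for arbitrary independent updates, with no added noise. If the aggregate has $m$ bits, then the exact sum is $(\epsilon,\delta)$-private for all users apart from an expected $O(m\log(1/\delta)/\epsilon^2)$, however many users take part. The same holds with $m$ replaced by the total MI leakage, and that bound is optimal up to a constant.

We then treat a whole adaptive training run that reuses $n$ independent records for $E$ epochs, with $b$ records sampled per round. Suppose that a public rule, built from a reference distribution, sets a fraction $\tilde O(m/b+mE/(\epsilon^2n))$ of the gradients to zero. Then mini-batch sampling alone gives $(\epsilon,\delta)$-DP to every record and every pair of its possible values, except with probability $\delta$ over the other records. Both terms in this fraction are necessary up to logarithmic factors.

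## 1 Introduction

Federated learning trains a shared model on data that stays with its owners [2]. In each round the server broadcasts a model, the users compute updates, and the server combines them. Because a single update can reveal the data behind it, the updates are often combined by secure aggregation [3], which discloses only their sum.

The sum can itself leak. Elkordy, Zhang, Ezzeldin, Psounis and Avestimehr [1] showed that with $N$ IID users, the MI between one update and the sum is $O(1/N)$. They assumed that the gradients are uniformly log-concave or have independent coordinates after whitening. They also noted that worst-case DP can fail, since one user may move the sum in a direction that nobody else uses. They expected this to be rare, and proposed studying a guarantee under which $(\epsilon,\delta)$-DP holds with high probability.

Existing positive results on noise-free sums assume special distributions, such as Gaussian or Bernoulli ones [5, 6, 7], give $\delta$ of order $N^{-1/2}$ [8], or need more records than there are possible gradients [9]. Other results show that the aggregate can fail to be private in high dimension [5, 6]. This leaves the following question.

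> *For arbitrary data and models, how many users can the exact aggregate leave without differential privacy, in one round and over a whole training run?*

**Contributions.** Theorem 1 answers the question for one round of the unmodified protocol. The expected number of unprotected users is at most $O(\log(1/\delta)/\epsilon^2)$ times the total MI leakage, and the total MI leakage is at most the bit length of the aggregate. Independence is the only assumption. Thus, for sums, an MI bound implies DP with exponentially small $\delta$ outside a small set of updates.

Theorem 2 covers any number of epochs and any adaptive choice of models. It shows that a small fraction of the gradients is the only obstacle: once these are set to zero, every record is protected. Data reuse is the main difficulty, because the server adapts to the same records that provide the protection. Theorem 3 gives matching lower bounds.

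## 2 Preliminaries

Logarithms are natural, $\mathrm{TV}$ is total variation distance, and $C,c>0$ are absolute constants.

### 2.1 Basic Setting of Federated Learning

Updates lie in a group $G$, which is either $\mathbb R^d$ or a finite abelian group. In the finite case we put $m=\log|G|$. SA protocols such as [3] sum quantized updates in $\mathbb Z_q^d$, so that $m=d\log q$.

**One round.** User $i\in[N]$ submits $X_i\in G$, computed by any local algorithm. We write $S_B=\sum_{j\in B}X_j$ and $S_{-i}=S_{[N]\setminus\{i\}}$.

**A training run.** Here $G$ is finite. The users together hold $n\ge2$ records $z_1,\dots,z_n$ from a countable set. At model $\theta$, record $z$ has quantized gradient $g(\theta,z)\in G$, where $g$ is arbitrary. An absent record is written $\bot$ and has gradient $0$. In round $t\in[T]$ of `FedSGD`, the server receives
$$y_t=\sum_{j=1}^n\xi_{t,j}\,g(\theta_t,z_j).\tag{1}$$
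The sampling bits $\xi_{t,j}$ are private, independent and Bernoulli$(p)$, with $p\le1/2$. The expected total batch size is $b=pn$, and the number of epochs is $E=pT$. The *transcript* is $(y_1,\dots,y_T)$.

### 2.2 Secure Aggregation

**Threat model.** We treat SA as ideal, so that it reveals the sum and nothing else. The server may choose $\theta_t$ by any function of $y_1,\dots,y_{t-1}$. If it is randomized, we fix its coins. The attacker knows all distributions. In the training run it also learns, after training, every record except the target.

**Privacy guarantee.** We write $U\approx_{\epsilon,\delta}V$ if
$$\Pr[U\in O]\le e^\epsilon\Pr[V\in O]+\delta$$
for every measurable set $O$, and likewise with $U$ and $V$ exchanged. We use three standard facts:

- The relation survives post-processing.
- If it holds with $\delta(\omega)$ given a variable $\omega$ that has the same law on both sides, then $(\omega,U)\approx_{\epsilon,\mathbb E\delta(\omega)}(\omega,V)$.
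- Two consecutive $(\epsilon,\delta)$ relations give a $(2\epsilon,(1+e^\epsilon)\delta)$ relation.

**What MI does not give in general.** Consider the mechanism that publishes the index and the private bit of one random user. It leaks $O(1/N)$ nats per user, yet it has $\delta\ge1/N$ for every user and every $\epsilon$. Theorem 1 shows that a sum of independent updates cannot spread its failures over all users in this way.

## 3 Differential Privacy Guarantees of FL with Secure Aggregation

### 3.1 Main Results

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

**Definition 1 (Safe set).** A set $A\subseteq G$ is $(\epsilon,\delta)$-*safe* for user $i$ if $x+S_{-i}\approx_{\epsilon,\delta}x'+S_{-i}$ for all $x,x'\in A$.

**Definition 2 (Total leakage).**
$$\kappa=\max_{B\subseteq[N]}\ \sum_{i\in B}\min\{1,I(X_i;S_B)\}.$$

**Assumption 1.** The updates $X_1,\dots,X_N$ are independent. Their laws are arbitrary and may differ.

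For finite $G$, independence gives $\sum_{i\in B}I(X_i;S_B)\le H(S_B)$. Hence $\kappa\le m$.

**Theorem 1 (Single round).** *Under Assumption 1, for every $\delta$ there are functions $\epsilon_i:G\to[0,\infty]$ such that each set $A_i=\{x:\epsilon_i(x)\le\epsilon\}$ is $(\epsilon,\delta)$-safe for user $i$, and*
$$\sum_{i=1}^N\mathbb E\min\{1,\epsilon_i(X_i)^2\}\le C\kappa\log(1/\delta).$$
*In particular,*
$$\sum_{i=1}^N\Pr[X_i\notin A_i]\le\frac{C\kappa\log(1/\delta)}{\epsilon^2}.\tag{2}$$
*For IID updates, $\epsilon_i$ does not depend on $i$.*

The proof is in Appendix A.

**Remark 1 (From MI to DP).** Suppose that $r$ IID users satisfy $I(X_1;S_{[r]})\le a/(r-1)$ for all $r\ge2$. Both bounds in [1, Theorem 1] have this form. Then $\kappa\le\max\{1,2a\}$, so these bounds become DP guarantees for real-valued updates.

We turn to training runs. Set
$$\delta_0=\frac{\delta^2}{2000\,nT},\qquad L=\log\frac1{\delta_0},\qquad \epsilon_0=\min\Big\{1,\frac{\epsilon}{8p\sqrt{TL}}\Big\},$$
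and
$$\gamma=C\Big(\frac{mL}{b}+\frac{mL^2E}{\epsilon^2n}\Big).\tag{3}$$
Fix a dataset. Call record $i$ *exposed at* $\theta$ if $S\approx_{\epsilon_0,\delta_0}S+g(\theta,z_i)$ fails, where $S$ is the sampled sum of the other records' gradients at $\theta$.

**Corollary 1 (Unmodified training).** *For every dataset and every $\theta$, at most $\gamma n$ records are exposed at $\theta$. For every $i$, the transcripts with and without $z_i$ are $(\epsilon,\delta)$-close if both are stopped before the first round at which record $i$ is exposed.*

The proof is in Appendix B. Different records may be exposed in different rounds, so a long run may expose all of them. Removing the exposed records does not settle the matter. Exposure depends on other people's data, and each removal weakens the protection of those who remain. The next theorem uses a rule that is fixed before the data are drawn.

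**Assumption 2.** The records $Z_j\sim P_j$ are independent. We are given reference sub-probability measures $Q_j\le P_j$.

One may take $Q_j=P_j$. More generally, if $P_j$ is known up to a constant factor in density, then $Q_j$ can be a scaled copy of the known approximation.

A *filter* is a family of sets $A_{j,\theta}\subseteq G$ containing $0$. Filtered `FedSGD` replaces $g(\theta,z_j)$ in (1) by
$$f_j(\theta,z_j)=\begin{cases}g(\theta,z_j)&\text{if }g(\theta,z_j)\in A_{j,\theta},\\0&\text{otherwise.}\end{cases}$$
The owner of the record applies this deterministic rule locally.

**Theorem 2 (Whole training run).** *There is a filter, depending only on $g$, the $Q_j$ and $(p,T,\epsilon,\delta)$, with the following properties.*

1. *For every $\theta$,*
$$\frac1n\sum_{j=1}^nQ_j\{z:g(\theta,z)\notin A_{j,\theta}\}\le\gamma.$$
2. *Under Assumption 2, fix any server strategy, any index $i$ and any two values $\zeta,\zeta'$ of record $i$, possibly $\bot$. With probability at least $1-\delta$ over $Z_{-i}$, the transcripts of filtered `FedSGD` on $(Z_{-i},\zeta)$ and $(Z_{-i},\zeta')$ are $(\epsilon,\delta)$-close. The only randomness in this comparison is the mini-batch sampling.*

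The proof is in Appendix C. It first deletes gradient values until the remaining ones protect each other. An entropy potential bounds the total deleted mass. It then shows that a private transcript leaves inside the dataset a large sample that is independent of the transcript. This sample keeps protecting the target, whichever model the server chooses next.

**Remark 2 (Scope).** The values $\zeta,\zeta'$ may lie outside the support of $P_i$. Taking $\zeta=Z_i$ and $\zeta'=\bot$ shows that, with probability at least $1-n\delta$, all records of the realized dataset are protected simultaneously. Some condition on $Z_{-i}$ is unavoidable, since nothing hides the target when all other gradients vanish.

**Theorem 3 (Optimality).**

*(a) Let $\delta\le\min\{\epsilon^2,e^{-35}\}$. For all $d$ and $N$ there are IID updates in $\{0,1\}^d\subset\mathbb R^d$ with $\kappa\le d$ such that any $(\epsilon,\delta)$-safe sets satisfy*
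$$\sum_i\Pr[X_i\notin A_i]\ge c\min\Big\{N,\frac{d\log(1/\delta)}{\epsilon^2}\Big\}.$$

*(b) Let $\epsilon\le1/8$, $\delta\le\min\{\epsilon^2,p/4\}$, $E\ge1$ and $d\ge2\log_2(10/p)$. There are IID records with gradients in $\{0,1\}^d\subset\mathbb Z_{n+1}^d$ for which every filter with property 2 of Theorem 2 removes an expected fraction of at least*
$$c\min\Big\{1,\ \frac d{b\log n}+\frac{dE}{\epsilon^2n}\Big\}.$$

The proof is in Appendix D.

### 3.2 Impact of System Parameters

**Number of users ($N$).** For fixed $\kappa$, the bound (2) does not grow with $N$. The unprotected fraction falls as $1/N$, and a typical user has $\epsilon=O(\sqrt{\kappa\log(1/\delta)/N})$.

**Batch size ($b$).** The filter removes a small fraction only if the total batch is larger than $m$, up to logarithms. The division of the records among users plays no role.

**Model size ($d$).** The cost is linear in the bit length $d\log q$, although there are $q^d$ possible gradients. If updates are compressed before aggregation, only the compressed length counts.

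**Training rounds ($T$).** Apart from logarithms, $T$ enters (3) only through the number of epochs.

### 3.3 Impact of User Dropout, Collusion, and User Sampling

Suppose that a fixed set of users drops out or colludes with the server. We condition on their data and coins, subtract their contributions, and apply the theorems to the remaining users. This increases neither $\kappa$ nor $m$.

For IID records, one common filter built for $n'$ records protects any honest set of at least $n'$ records (Remark 3 in Appendix C). So the identities of the colluders need not be known.

For user-level privacy, treat a user's whole dataset as one record and its local `FedAvg` update, with the local seed fixed, as $g$. Each user takes part with probability $p$ and otherwise submits zero.

## 4 Related Work

**Secure aggregation in FL.** The question studied here comes from [1]. Zhang, Psounis and Avestimehr [5] show that noise-free DP requires the target gradient to lie in the span of the existing gradients, and they prove DP for Gaussian sampling noise. Ngo et al. [6] give a fixed-dimension Gaussian limit, bounds for noise with independent symmetric log-concave coordinates, and attacks on high-dimensional models with few users. Our results bound how many users any such obstruction can affect. Hyland and Tople [17] study the privacy of SGD's own randomness empirically.

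**Privacy without added noise.** Noiseless and distributional privacy were developed in [7, 10, 11]. Grining and Klonowski [8] treat general scalar sums by normal approximation. The guarantee in Corollary 1 is per-instance DP [13]. The one in Theorem 2 is a form of random DP [12] with worst-case values for the target.

Liu, Wang and Xia [9] obtain exponentially small $\delta$ for one step of quantized SGD by analyzing the histogram of the batch, assuming that every value has probability bounded below. Sampling followed by suppression of rare values is also known to give DP [15, 16], and this is the closest precedent for our filter. These arguments need many copies of the target's value. In ours, sums of different gradients play that role. Breutigam and Reischuk [14] compose adaptive noiseless queries on disjoint parts of a dataset, whereas Theorem 2 reuses the data. Blanc [18] uses subsampling and short outputs to bound MI in adaptive data analysis.

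**Techniques.** Lemma 2 is a multi-step form of Mineka's coupling [19]. Finding a hidden binomial is also the idea of the clone analysis of shuffling [20]. Entropy increments are a classical way to control shifts of random walks [21]. The deletion procedure resembles iterative outlier removal [22]. Lemma 5 belongs to the line of results showing that DP preserves the freshness of data [23], and it uses the record-by-record conditioning of [24].

## 5 Further Discussion and Conclusions

The exact aggregate gives DP to everyone outside an exceptional group whose expected size is about the length of the aggregate times $\log(1/\delta)/\epsilon^2$. Filtering a small fraction of gradients extends the protection to every record and to the whole run.

**Can added noise be dropped in practice?** Often it cannot. The bounds are informative only when the cohort is larger than $\kappa$, or the batch larger than $m$. By Theorem 3, no distribution-free analysis can avoid this. Our constants are large, the filter needs reference measures, and our construction of it takes exponential time.

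**What remains open?** It would be useful to have efficient filters for structured models, and filters learned privately from the data. Our multi-round proof needs fresh sampling, so it does not cover full-batch training on reused data.

## Appendix A. Proof of Theorem 1

### A.1 From total variation to differential privacy

**Lemma 1.** *Let $V$ be a sum of $J$ independent uniform variables on $\{0,\dots,w-1\}$, where $w\ge2$. If $0<\epsilon\le2/w$, then $V\approx_{\epsilon,\delta}V+1$ with $\delta=2\exp(-Jw^2\epsilon^2/20000)$.*

*Proof.* We may assume $Jw^2\epsilon^2\ge384$, since otherwise $\delta>1$. The mass function $\varphi$ of $V$ is symmetric and log-concave. Let $k_0$ be the least point of its support with $\varphi(k_0+1)<e^{-\epsilon}\varphi(k_0)$. For every set $O$,
$$\Pr[V+1\in O]\le e^\epsilon\Pr[V\in O]+\Pr[V\ge k_0].$$
The reflection $k\mapsto J(w-1)+1-k$ exchanges the laws of $V$ and $V+1$. It therefore suffices to bound $\Pr[V\ge k_0]$.

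Let $\Pr_s$ and $\mathbb E_s$ refer to the tilted law proportional to $e^{sk}\varphi(k)$. By log-concavity, $\varphi(k+1)\le e^{-\epsilon}\varphi(k)$ for all $k\ge k_0$. Hence $\Pr_{\epsilon/2}[V\ge k_0+j]\le e^{-j\epsilon/2}$ for $j\ge0$, and so
$$\mathbb E_{\epsilon/2}V\le k_0+2/\epsilon.$$

For $0\le s\le\epsilon/2\le1/w$, the summands remain independent under the tilt, and each gives mass at least $1/(ew)$ to every point. Each thus has variance at least $(w^2-1)/(12e)\ge w^2/48$. The derivative of $\mathbb E_sV$ in $s$ is the tilted variance, so
$$\mathbb E_{\epsilon/2}V\ge\mathbb EV+Jw^2\epsilon/96.$$
Together these give $k_0-\mathbb EV\ge Jw^2\epsilon/192$. Hoeffding's inequality yields $\Pr[V\ge k_0]\le\exp(-2Jw^2\epsilon^2/192^2)\le\delta$. ∎

**Lemma 2.** *Let $S$ be a sum of independent $G$-valued variables, let $v\in G$, and let $w\ge2$ be an integer. Suppose that $J$ of the summands, $S_1,\dots,S_J$, satisfy $\mathrm{TV}(S_k,S_k+v)\le1/(2w)$. If $0<\epsilon\le2/w$, then*
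$$S\approx_{\epsilon,\delta}S+v,\qquad\delta=3\exp(-10^{-5}Jw^2\epsilon^2).$$

*Proof.* For each $k\le J$, maximal coupling gives a pair of variables, both distributed as $S_k$, such that the second equals the first plus $v$ with probability at least $1-1/(2w)$. Use this pair as the transition law of a stationary Markov chain $S_k^0,\dots,S_k^{w-1}$. Take the chains independent.

Call chain $k$ *intact* if $S_k^u=S_k^0+uv$ for all $u$. By a union bound, each chain is intact with probability at least $1/2$. By Hoeffding's inequality, at least $J/4$ chains are intact except with probability $e^{-J/8}$.

Draw independent uniform indices $U_k\in\{0,\dots,w-1\}$. Replacing each $S_k$ by $S_k^{U_k}$ does not change the law of $S$. Condition on everything except the indices of the intact chains. Then $S=s+Vv$ and $S+v=s+(V+1)v$, where $s$ is fixed and $V$ is the sum of those indices. Lemma 1 and averaging give closeness with additive error
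$$e^{-J/8}+2\exp(-Jw^2\epsilon^2/80000).$$
This is at most $\delta$ because $w\epsilon\le2$. ∎

### A.2 From mutual information to total variation

Let $K=\lceil10^5\log(3/\delta)\rceil$. Let $B\subseteq[N]$ contain each user independently with probability $1/K$. Define
$$\tau_i(x,B)=\mathrm{TV}\big(x+S_{B\setminus\{i\}},\ X_i+S_{B\setminus\{i\}}\big),\qquad\tau_i(x)=\mathbb E_B\,\tau_i(x,B).$$
For fixed $B$, Pinsker's inequality gives
$$\mathbb E\,\tau_i(X_i,B)^2\le\min\{1,I(X_i;S_{B\cup\{i\}})\}.$$
The right side does not depend on whether $i\in B$, which has probability $1/K$. By Jensen's inequality,
$$\sum_i\mathbb E\,\tau_i(X_i)^2\le K\,\mathbb E_B\sum_{i\in B}\min\{1,I(X_i;S_B)\}\le K\kappa.\tag{4}$$

Set $\epsilon_i(x)=32\tau_i(x)$. Then (4) gives the first inequality of the theorem, and Markov's inequality gives (2). In the IID case, $\tau_i$ does not depend on $i$.

It remains to prove safety. Take $x,x'$ with $\tau_i(x),\tau_i(x')\le\epsilon/32$, and put $v=x'-x$. Assign the users other than $i$ independently and uniformly to blocks $B_1,\dots,B_K$. Each block is distributed as $B\setminus\{i\}$. By the triangle inequality,
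$$\mathbb E\,\frac1K\sum_{k=1}^K\mathrm{TV}(S_{B_k},S_{B_k}+v)\le\frac{\epsilon}{16}.$$
Fix a partition for which the average is at most $\epsilon/16$. At least $K/2$ of its blocks have distance at most $\epsilon/8$.

Let $w=\lfloor4/\epsilon\rfloor$. Then $w\ge2$, $\epsilon/8\le1/(2w)$ and $2/w\le\epsilon$. Lemma 2, with privacy parameter $2/w$, shows that $S_{-i}$ and $S_{-i}+v$ are close with additive error $3\exp(-2\cdot10^{-5}K)\le\delta$. Adding $x$ to both completes the proof. ∎

## Appendix B. Proof of Corollary 1

We use advanced composition [4, Theorem 3.20]. Suppose two adaptive $T$-round processes have $(\epsilon_1,\delta_0)$-close next outputs after every history. Then, for every $\delta'>0$, their transcripts are close with parameters
$$\Big(\epsilon_1\sqrt{2T\log(1/\delta')}+T\epsilon_1(e^{\epsilon_1}-1),\ \ T\delta_0+\delta'\Big).$$

Fix all records, and consider the runs with and without a target record. The runs may be filtered, and they may use a common halting rule that depends on the history. After a given history, let $S$ be the sampled sum of the other records' contributions, and let $v$ be the target's contribution if it is sampled. Call the round *safe* if $S\approx_{\epsilon_0,\delta_0}S+v$.

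**Lemma 3.** *The two transcripts, stopped before the first unsafe round, are $(\epsilon/2,2T\delta_0)$-close. If the run without the target reaches an unsafe round with probability $\beta$, then the full transcripts are $(\epsilon/2,2\beta+2T\delta_0)$-close.*

*Proof.* In a safe round the two output laws are $\mu$ and $(1-p)\mu+p\nu$, where $\mu\approx_{\epsilon_0,\delta_0}\nu$. We have
$$1-p+pe^{\epsilon_0}\le e^{2p\epsilon_0},\qquad 1-p+pe^{-\epsilon_0}\ge e^{-p\epsilon_0}.$$
So the output laws are $(2p\epsilon_0,\delta_0)$-close. At an unsafe round, let both processes output a stop symbol. Apply advanced composition with $\delta'=\delta_0$ and $\epsilon_1=2p\epsilon_0\le\epsilon/(4\sqrt{TL})$. The resulting privacy parameter is at most $\sqrt2\,\epsilon/4+\epsilon^2/8\le\epsilon/2$.

For the second claim, apply the first to the event "the run stops, or it finishes in $O$". This gives
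$$\Pr_{\rm with}[O]\le e^{\epsilon/2}\big(\Pr_{\rm without}[O]+\beta\big)+2T\delta_0.$$
Applying it to the event "the run finishes in $O$ without stopping" gives
$$\Pr_{\rm without}[O]\le\beta+e^{\epsilon/2}\Pr_{\rm with}[O]+2T\delta_0.\qquad∎$$

Now fix the dataset and $\theta$. Apply Theorem 1, with parameters $(\epsilon_0,\delta_0)$, to the independent variables $X_j=\xi_jg(\theta,z_j)$. If record $j$ is exposed, then $A_j$ misses $0$ or $g(\theta,z_j)$, so $\Pr[X_j\notin A_j]\ge p$. Thus at most $CmL/(p\epsilon_0^2)$ records are exposed. Since
$$\frac{mL}{pn\epsilon_0^2}\le\frac{mL}{b}+\frac{64\,mL^2E}{\epsilon^2n},\tag{5}$$
this number is at most $\gamma n$. The statement about transcripts follows from Lemma 3. ∎

## Appendix C. Proof of Theorem 2

Let $K$ be the least multiple of $4$ that is at least $10^6L/\epsilon_0^2$, and let $\alpha=e^{-2}$. Note that $e^{-K/128}\le\delta_0^2$.

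The *reference dataset* $R$ has independent entries. Entry $R_j$ has law $\alpha Q_j$, with the remaining mass placed on $\bot$.

### C.1 Margins and the filter

Given a filter, a model $\theta$ and a dataset $z$, put $S_B=\sum_{j\in B}\xi_jf_j(\theta,z_j)$. Only the sampling bits are random here. Define the *margin* $M_\theta(z;i,x)$ as the largest $J\le K$ for which there are $J$ pairwise disjoint, possibly empty, sets $B\subseteq[n]\setminus\{i\}$ with
$$\mathrm{TV}(S_B,S_B+x)\le1/4.$$
The margin does not depend on $z_i$. It has three further properties.

- **(M1)** Changing one record changes the margin by at most one, because the record lies in at most one of the sets.
- **(M2)** Replacing $\bot$ by a record cannot decrease the margin, because adding an independent summand cannot increase TV distance.
- **(M3)** If $M_\theta(z;i,x)\ge K/4$, then a round at model $\theta$ is safe for contribution $x$ from record $i$. This is Lemma 2 with $w=2$, since $3e^{-10L}\le\delta_0$.

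**Lemma 4.** *There is a filter satisfying property 1 of Theorem 2 such that, for all $\theta$, all $i$ and all $x\in A_{i,\theta}$,*
$$\Pr[M_\theta(R;i,x)<K/2]\le e^{-K/8}.\tag{6}$$

*Proof.* Fix $\theta$. Put $\pi_j(x)=Q_j\{z:g(\theta,z)=x\}$ and $\rho=2p\alpha/K$.

Given sets $A_1,\dots,A_n$, let $U_1,\dots,U_n$ be independent. The variable $U_j$ equals each nonzero $x\in A_j$ with probability $\rho\pi_j(x)$, and equals $0$ otherwise. Take independent fair bits $\sigma_j$, and let $W=\sum_j\sigma_jU_j$ and $W_{-j}=W-\sigma_jU_j$. Define
$$\Phi=H(W\mid U)\in[0,m]$$
and
$$\Delta_j(x)=H(W_{-j}+\sigma_jx\mid U_{-j})-H(W_{-j}\mid U_{-j})=I(\sigma_j;W_{-j}+\sigma_jx\mid U_{-j}).$$
Conditioning on $U_j$ gives, for every $j$,
$$\Phi=H(W_{-j}\mid U_{-j})+\rho\sum_{x\in A_j}\pi_j(x)\Delta_j(x).\tag{7}$$

Start with $A_j=G$ for all $j$. While some $j$ and $x\in A_j$ have $\Delta_j(x)>1/512$, delete $x$ from $A_j$ and recompute. The procedure ends because $G$ is finite. It never deletes $0$, since $\Delta_j(0)=0$.

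By (7), a deletion lowers $\Phi$ by at least $\rho\pi_j(x)/512$. The total deleted mass is therefore at most
$$512m/\rho=256e^2mK/p.$$
By (5), this is at most $\gamma n$. Let $A_{j,\theta}$ be the final sets.

Now take $x\in A_{i,\theta}$. Let $D$ be the TV distance between $W_{-i}$ and $W_{-i}+x$, conditional on $U_{-i}$. Each of these two laws is at distance $D/2$ from their equal mixture. Pinsker's inequality gives $\mathbb ED^2/2\le\Delta_i(x)\le1/512$, so $\mathbb ED\le1/16$.

Assign the indices other than $i$ independently and uniformly to blocks $B_1,\dots,B_K$. Write $\xi_j=\chi_j\sigma_j$, with independent $\chi_j\sim\mathrm{Bernoulli}(2p)$. For each $k$, the variables
$$\mathbf 1\{j\in B_k\}\,\chi_j\,f_j(\theta,R_j),\qquad j\ne i,$$
have the same joint law as $U_{-i}$. Let $D_k=\mathrm{TV}(S_{B_k},S_{B_k}+x)$, computed given $R$ and the partition. Convexity of TV, applied to the average over $\chi$, gives $\mathbb ED_k\le1/16$. Hence $\Pr[D_k\le1/4]\ge3/4$.

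Fix a partition for which the expected number of blocks with $D_k\le1/4$ is at least $3K/4$. Given this partition, the $D_k$ depend on disjoint parts of $R$ and so are independent. Hoeffding's inequality gives (6). ∎

**Remark 3 (A common filter).** By data processing, $\Delta_j(x)$ can only increase when the sets shrink. So the procedure never deletes an element of any family that already meets its stopping condition, and it returns the unique largest such family. When the $Q_j$ are equal, this family is the same for all $j$.

The rest of the proof uses only (6). By (M2), that bound persists when further records use the common filter and are assigned $Q_j=0$. Here $K$ is computed from the full number of records. This justifies the claim in Section 3.3.

### C.2 A monitored run

The bound (6) concerns a fixed model, whereas $\theta_t$ depends on the data. To handle this, we introduce a monitor that is used only in the analysis.

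Let $F_\theta(z)$ be the largest integer $J\in[0,K]$ such that
$$\Pr_{Z'\sim P_j}\big[M_\theta(z;j,f_j(\theta,Z'))<J\big]\le\delta_0\quad\text{for every }j.$$
The function $F_\theta$ inherits (M1) and (M2). By (6), Markov's inequality and a union bound,
$$\Pr[F_\theta(R)<K/2]\le ne^{-K/8}/\delta_0\le n\delta_0.\tag{8}$$

Draw independent Laplace variables $\Lambda_0$ of scale $4$ and $\Lambda_1,\dots,\Lambda_T$ of scale $8$. The *monitored run* is filtered `FedSGD`, except that it halts before round $t$ if
$$F_{\theta_t}(z)+\Lambda_t<3K/8+\Lambda_0.$$
Write $Y(z)$ for its transcript, including the halting time.

The sparse vector theorem [4, Theorem 3.23] applies to this test. For any fixed sequence of queries of sensitivity one, it says that changing one record changes the probability of each halting outcome by a factor of at most $e^{1/2}$.

Call the Laplace variables *small* if all have absolute value at most $K/16$. They fail to be small with probability at most $(T+1)e^{-K/128}\le T\delta_0$. When they are small, every round that is played has $F_{\theta_t}\ge K/4$, and the monitor never halts at a model with $F_{\theta_t}\ge K/2$.

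**Claim.** *For every $j$ and every fixed $z_{-j}$, with $Z_j\sim P_j$,*
$$\big(Z_j,Y(z_{-j},Z_j)\big)\approx_{1,\delta_1}\big(Z_j,Y(z_{-j},\bot)\big),\qquad\delta_1=9T\delta_0.\tag{9}$$

*Proof.* Let $Y^\circ$ be a hybrid run in which the aggregates use $(z_{-j},Z_j)$ and the monitor uses $(z_{-j},\bot)$.

A transcript determines all the models that the monitor examines. Given the data, its probability is the product of the probabilities of its aggregates and the probability of its halting outcome for these models. Only the last factor differs between $Y(z_{-j},Z_j)$ and $Y^\circ$. These two runs are therefore $(1/2,0)$-close for every value of $Z_j$.

Next compare $Y^\circ$ with $Y(z_{-j},\bot)$. Condition on small Laplace variables. Both runs then use the same halting rule, and every round played has $F_{\theta_t}(z_{-j},\bot)\ge K/4$. The run $Y(z_{-j},\bot)$ is independent of $Z_j$. By the definition of $F$ and by (M3), it plays a round that is unsafe for $Z_j$ with probability at most $T\delta_0$, on average over $Z_j$.

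Apply Lemma 3 for each value of $Z_j$, average, and add the probability that the Laplace variables are not small. The two runs are $(1/2,5T\delta_0)$-close jointly with $Z_j$. Combining the two comparisons gives (9), since $5e^{1/2}<9$. ∎

The claim holds for every $z_{-j}$, typical or not. This is what keeps the next step from being circular.

### C.3 A private transcript leaves a fresh sample

**Lemma 5.** *There is a coupling of $(Z,Y(Z))$ with $R$ in which $R$ is independent of $Y(Z)$ and, except with probability $n\delta_1$, we have $R_j\in\{Z_j,\bot\}$ for all $j$.*

*Proof.* Put $\Gamma_j=(Y(Z),Z_1,\dots,Z_{j-1})$. Let $\mu$ be the law of $(\Gamma_j,Z_j)$, and let $\mu_1$ be the law of $\Gamma_j$. Let $\nu_1$ be the law of $(Y(Z_{-j},\bot),Z_1,\dots,Z_{j-1})$, which is a variable independent of $Z_j$.

Averaging (9) over $z_{-j}$ gives $\mu\approx_{1,\delta_1}\nu_1\otimes P_j$. Resampling the last coordinate gives $\mu_1\otimes P_j\approx_{1,\delta_1}\nu_1\otimes P_j$. Since $Q_j\le P_j$, for every set $O$ we get
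$$\alpha(\mu_1\otimes Q_j)(O)\le\mu(O)+e^{-2}(1+e)\delta_1\le\mu(O)+\delta_1.$$
Take $O$ to be the set of points where the measure on the left exceeds $\mu$. This gives
$$\mathbb E\sum_z\big(\alpha Q_j(z)-\Pr[Z_j=z\mid\Gamma_j]\big)_+\le\delta_1.\tag{10}$$

Now draw $Y$ first, and then the pairs $(Z_j,R_j)$ in order. At step $j$, given everything drawn so far, maximally couple the conditional law of $Z_j$ given $\Gamma_j$ with the fixed law of $R_j$.

This produces the correct joint law for $(Z,Y)$. The conditional law of $R_j$ never depends on the earlier draws, so $R$ has independent entries and is independent of $Y$. By (10), $\Pr[R_j\notin\{Z_j,\bot\}]\le\delta_1$. A union bound finishes the proof. ∎

### C.4 Removing the monitor

Fix $i$ and $\zeta$. Call a monitored run *bad* if it halts early, or if it plays a round with
$$M_{\theta_t}(Z;i,f_i(\theta_t,\zeta))<K/2.$$
This event is determined by $Z_{-i}$ and the transcript.

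We first bound its probability for the run on $Z$. In the coupling of Lemma 5, each examined model $\theta_t$ is a function of $Y$, and so is independent of $R$. By (6) and (8), except with probability $2nT\delta_0$, all examined models satisfy
$$F_{\theta_t}(R)\ge K/2\quad\text{and}\quad M_{\theta_t}(R;i,f_i(\theta_t,\zeta))\ge K/2.$$
When the coupling succeeds, (M2) gives the same bounds with $Z$ in place of $R$. If these bounds hold and the Laplace variables are small, the run is not bad. Hence
$$\Pr[\text{the run on }Z\text{ is bad}]\le2nT\delta_0+n\delta_1+T\delta_0\le12nT\delta_0.$$
By (9), the monitored run on $(Z_{-i},\bot)$ is bad with probability at most $12e\,nT\delta_0+\delta_1\le42nT\delta_0$.

Until it halts, a monitored run agrees with the real filtered run that uses the same sampling bits. Let $\beta(Z_{-i})$ be the conditional probability that the real run on $(Z_{-i},\bot)$ reaches a round that is unsafe for $\zeta$. By (M3), $\mathbb E\beta\le42nT\delta_0$. Markov's inequality gives
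$$\Pr[\beta>\delta/12]\le504\,nT\delta_0/\delta\le\delta/2.$$
When $\beta\le\delta/12$, Lemma 3 shows that the real transcripts on $(Z_{-i},\zeta)$ and $(Z_{-i},\bot)$ are $(\epsilon/2,\delta/3)$-close.

The same argument applies to $\zeta'$. With probability at least $1-\delta$ both comparisons hold. Together they give $(\epsilon,\delta)$-closeness, since $1+e^{1/2}<3$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Part (a)

Put $\ell=\log(1/\delta)\ge35$, $v=\ell/(10^4\epsilon^2)$ and $a=\min\{1/2,dv/N\}$. Each update equals each unit vector $e_k$ with probability $a/d$, and equals $0$ otherwise. Call this law $P$.

Given the sum of $r$ updates, the law of $X_1$ is their empirical distribution $\hat P$. Bounding relative entropy by $\chi^2$ divergence,
$$I(X_1;S_{[r]})\le\sum_x\frac{\mathbb E(\hat P(x)-P(x))^2}{P(x)}=\sum_x\frac{1-P(x)}r=\frac dr.$$
So $\kappa\le d$.

Suppose a safe set contains two points of the support. One of them is some $e_k$. Then coordinate $k$ of $S_{-i}$ is a binomial variable $V$ with variance at most $v$ and with $V\approx_{\epsilon,\delta}V+1$. This gives $\Pr[V\ge u+1]\ge e^{-\epsilon}(\Pr[V\ge u]-\delta)$ for every real $u$.

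Start at $u=\mathbb EV-\sqrt{2v}$, where Chebyshev's inequality gives $\Pr[V\ge u]\ge1/2$. Iterate $s=\lfloor\ell/(4\epsilon)\rfloor$ times. Since $\delta/\epsilon\le\sqrt\delta$,
$$\Pr[V\ge u+s]\ge\tfrac12e^{-\epsilon s}-\delta/\epsilon\ge\tfrac14\delta^{1/4}.$$
On the other hand, $s-\sqrt{2v}\ge h:=\ell/(5\epsilon)$. Bernstein's inequality gives
$$\Pr[V\ge u+s]\le\exp\Big(-\frac{h^2}{2v+2h/3}\Big)\le\delta^{0.29}<\tfrac14\delta^{1/4},$$
a contradiction. Each safe set therefore contains at most one point of the support, and misses mass at least $a$. ∎

### D.2 Part (b)

Let $g(\theta,z)=z$, and let the server keep $\theta$ fixed. We give one distribution for each term. The larger of the two bounds proves the claim.

**The epoch term.** Each record equals each $e_k$ with probability $a/d$, and equals $0$ otherwise, where $a=\min\{1,dE/(50\epsilon^2n)\}$.

Suppose the filter of some record $i$ retains some $e_k$. Let $r$ count the other records that equal $e_k$ and are retained. By Markov's inequality, $r\le E/(25\epsilon^2)$ with probability at least $1/2$. We can therefore fix $Z_{-i}$ so that this bound holds together with the privacy guarantee for $\zeta=e_k$ and $\zeta'=\bot$.

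Summing coordinate $k$ over all rounds shows that $\mu=\mathrm{Bin}(rT,p)$ and $\mu'=\mathrm{Bin}((r+1)T,p)$ are $(\epsilon,\delta)$-close. Put $h=(\mu-e^\epsilon\mu')_++(\mu'-e^\epsilon\mu)_+$. Then $\sum h\le2\delta$ and $|\mu-\mu'|\le(e^\epsilon-1)\min(\mu,\mu')+h$. It follows that
$$\sum\frac{(\mu-\mu')^2}{\mu+\mu'}\le(e^\epsilon-1)^2+4\delta\le8\epsilon^2.$$
By Cauchy–Schwarz,
$$E^2=\Big(\sum_u(u-rE)(\mu'(u)-\mu(u))\Big)^2\le8\epsilon^2\big((2r+1)E+E^2\big).$$
Since $E\ge1$ and $\epsilon\le1/8$, this gives
$$E\le16\epsilon^2(r+E)\le\Big(\frac{16}{25}+\frac14\Big)E,$$
a contradiction. So every filter removes every $e_k$, and the expected removed fraction is $a$.

**The batch term.** Let $r=\lfloor d/(2\log_2n)\rfloor$ and $a=\min\{1,(r+1)/(4b)\}$. Each record is uniform on $\{0,1\}^d$ with probability $a$, and equals $0$ otherwise. Let $\mathcal D$ be the set of sums of at most $r$ records other than $i$. Then $|\mathcal D|\le n^r\le2^{d/2}$.

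Suppose the filter of record $i$ retains at least half of the cube. Draw $\zeta$ uniformly from the retained points, and consider the event $y_1-\zeta\in\mathcal D$.

By Markov's inequality, with probability at least $3/4$ the first batch contains at most $r$ other nonzero records. With the target present, the event thus has probability at least $3p/4$. With the target absent, $\zeta$ is independent of $(y_1,\mathcal D)$, so the event has probability at most $2^{1-d/2}\le p/5$. Averaging the privacy guarantee over $\zeta$ and $Z_{-i}$ gives
$$3p/4\le e^{1/8}p/5+2\delta<3p/4,$$
a contradiction. So every filter removes more than half of the cube. The expected removed fraction is at least $a/2\ge c\min\{1,d/(b\log n)\}$. ∎
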